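# A Direct Proof of the Bilinear Parameterization of Non-Separable Singular Value Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Valtonen Örnhag, Iglesias and Olsson showed that a large family of relaxed low rank penalties can be computed by minimizing over factorizations $X=BC^T$, with averaged squared column norms in place of singular values. We give a short, self-contained proof of their theorem. The penalty is a supremum of paraboloids. From each paraboloid we explicitly construct another, which is at least as high at the column norms as the first is at the singular values. No subgradients, optimality conditions or limits are needed. The proof covers any number of columns, as well as the infinite weights that encode hard rank constraints.

## 1. Introduction

Low rank matrices are commonly estimated in one of two ways. One may penalize the singular values of the unknown matrix $X$, which allows flexible priors. Alternatively, one may write $X=BC^T$ and optimize over the factors, which suits second order methods. The main theorem of [9] states that the two formulations agree for a family of non-convex, non-separable penalties. The purpose of this paper is to prove that theorem more simply.

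### 1.1. Framework and Contributions

Given weights $a_i,b_i\in[0,\infty]$, $i=1,\dots,n$, define

$$
h(\mathbf x)=\sum_{i=1}^{\operatorname{card}(\mathbf x)}\big(a_i|x_{[i]}|+b_i\big),\qquad r_h=\big(h+\|\cdot\|^2\big)^{**}-\|\cdot\|^2 \tag{1}
$$

on $\mathbb R^n$. Here $x_{[i]}$ is the entry of $i$:th largest magnitude, $\operatorname{card}(\mathbf x)$ counts the non-zero entries, and $^*$ is the Fenchel conjugate. (Formula (12) of [9] follows [10] in using $2a_i$ for our $a_i$. This rescaling does not affect the theorem.)

Let $X$ be a real matrix of rank at most $n$. The vector $\boldsymbol\sigma(X)\in\mathbb R^n$ lists its non-zero singular values in non-increasing order, followed by zeros. For factors with columns $B_1,\dots,B_n$ and $C_1,\dots,C_n$, put

$$
\gamma_i(B,C)=\tfrac12\big(\|B_i\|^2+\|C_i\|^2\big).
$$

Our contributions are the following.

i) We prove the identity $r_h(\boldsymbol\sigma(X))=\min_{X=BC^T}r_h(\boldsymbol\gamma(B,C))$ of [9] from the definition (1), using basic linear algebra and three textbook facts listed in Section 3.1.

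ii) We replace the analysis of the subdifferential in [9] by one scalar inequality and one explicit substitution, see (7) and (8).

### 1.2. Related Work

For the nuclear norm the identity is classical [7]. It was extended to separable concave penalties in [11], and to weighted nuclear norms by Iglesias *et al.* [5]. The latter work parameterizes factorizations by pairs $V,H$ with $VH^T=I$, completes rectangular pairs to square ones, and applies a theorem of Bhatia and Jain [2] on doubly superstochastic matrices.

The only earlier proof for $r_h$ that we know of is that of [9]. It starts from the results of [5] and from the description of the subgradients of $r_h+\|\cdot\|^2$ in [10]. A further lemma, deferred to supplementary material, gives an ordering property of the maximal subgradient. The penalty is then perturbed, a descent direction is found at every competing point, and the perturbation is sent to zero.

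We keep two ideas from [5, 9]: relating $\boldsymbol\gamma$ to $\boldsymbol\sigma$ by a doubly stochastic matrix, and comparing with a linear function whose coefficients are non-decreasing. We obtain the matrix by combining an inequality of Bhatia and Kittaneh [3] with an observation of Schur [8], and include the short proofs of both. The formulas of Section 2.1 are also known [4, 6, 10] and are derived again for completeness. The level $\tau$ in our proof has a precursor in the work of Larsson and Olsson [6], who evaluate the envelope for $a_i\equiv0$ by searching over a single scalar. To our knowledge, the argument of Section 3.2 is new.

## 2. Overview of the Approach

From now on $(a_i)$ and $(b_i)$ are non-decreasing. Inequalities between vectors are entrywise, and $\mathcal K=\{\mathbf x\in\mathbb R^n: x_1\ge\dots\ge x_n\ge0\}$.

### 2.1. The Relaxation as a Supremum of Paraboloids

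The conjugate of $h+\|\cdot\|^2$ at $2\mathbf z$ equals $\|\mathbf z\|^2-e(\mathbf z)$, where $e(\mathbf z)=\inf_{\mathbf y}\big(h(\mathbf y)+\|\mathbf y-\mathbf z\|^2\big)$. Conjugating again gives

$$
r_h(\mathbf x)=\sup_{\mathbf z\in\mathbb R^n}\big(e(\mathbf z)-\|\mathbf z-\mathbf x\|^2\big). \tag{2}
$$

Both $h$ and $e$ are invariant under permutations and sign changes. Moreover, replacing a vector by its sorted magnitudes does not increase its distance to a point of $\mathcal K$. We may therefore restrict (2) to $\mathbf z\in\mathcal K$ when $\mathbf x\in\mathcal K$, and restrict the infimum to $\mathbf y\in\mathcal K$ when $\mathbf z\in\mathcal K$.

For $\mathbf y,\mathbf z\in\mathcal K$, coordinate $i$ contributes $z_i^2$ to $h(\mathbf y)+\|\mathbf y-\mathbf z\|^2$ if $y_i=0$, and $a_iy_i+b_i+(y_i-z_i)^2$ otherwise. Put $c_i=a_i/2+\sqrt{b_i}$. Completing the square shows that a best choice of $y_i\ge 0$ is $z_i-a_i/2$ if $z_i>c_i$, and $0$ otherwise. Since $(a_i)$ and $(c_i)$ are non-decreasing, these choices form a vector in $\mathcal K$. Hence, for $\mathbf z\in\mathcal K$,

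$$
e(\mathbf z)=\sum_{i=1}^n e_i(z_i),\qquad
e_i(t)=\begin{cases}t^2,&0\le t\le c_i,\\ c_i^2+a_i(t-c_i),&t>c_i.\end{cases} \tag{3}
$$

If $a_i$ or $b_i$ is infinite, then $c_i=\infty$ and $e_i(t)=t^2$ for all $t\ge0$.

### 2.2. Moving a Paraboloid

By (2), the inequality $r_h(\boldsymbol\gamma)\ge r_h(\boldsymbol\sigma)$ follows if every center $\mathbf z\in\mathcal K$ for $\boldsymbol\sigma$ is matched by a center $\mathbf v$ that does at least as well for $\boldsymbol\gamma$. We will see that $\boldsymbol\gamma$ is obtained from $\boldsymbol\sigma$ by averaging entries and then increasing them. It is natural to move the center in the same way.

The obstacle is that averaging can decrease $e$, because of the quadratic pieces in (3). We remove it by first raising the small entries of $\mathbf z$ to a common level $\tau$. After that, every entry on a quadratic piece is a smallest entry, and averaging cannot lower it.

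## 3. Main Theoretical Result

**Theorem 1** ([9, Theorem 1]). *Let $(a_i)_{i=1}^n$ and $(b_i)_{i=1}^n$ be non-decreasing sequences in $[0,\infty]$. For every real matrix $X$ of rank at most $n$,*

$$
r_h(\boldsymbol\sigma(X))=\min_{X=BC^T}r_h(\boldsymbol\gamma(B,C)), \tag{4}
$$

*where $B$ and $C$ have $n$ columns.*

### 3.1. Theoretical Background

A square matrix is *doubly stochastic* if its entries are non-negative and each row and column sums to one. We use the following facts [1, Chapters II and III].

- *Rearrangement inequality.* If $\mathbf w$ is non-decreasing and $\mathbf u$ is non-increasing, then $\langle\mathbf w,\Pi\mathbf u\rangle\ge\langle\mathbf w,\mathbf u\rangle$ for every permutation matrix $\Pi$.
- *Birkhoff's theorem.* A doubly stochastic matrix is a convex combination of permutation matrices. In particular, it does not increase Euclidean norms.
- *Weyl's monotonicity theorem.* If $S$ and $T$ are symmetric and $S-T\succeq0$, then the $i$:th largest eigenvalue of $S$ is at least that of $T$, for every $i$.

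**Lemma 1.** *If $X=BC^T$, then $\boldsymbol\gamma(B,C)\ge M\boldsymbol\sigma(X)$ for some doubly stochastic matrix $M$.*

*Proof.* With $W=\frac1{\sqrt2}\begin{bmatrix}B\\ C\end{bmatrix}$ we have

$$
WW^T-\begin{bmatrix}0&X\\X^T&0\end{bmatrix}=\frac12\begin{bmatrix}B\\-C\end{bmatrix}\begin{bmatrix}B\\-C\end{bmatrix}^T\succeq0 .
$$

The positive eigenvalues of the subtracted matrix are the non-zero singular values of $X$, and $WW^T$ has the same non-zero eigenvalues as $W^TW$. By Weyl's theorem, $W^TW=Q\operatorname{diag}(\boldsymbol\lambda)Q^T$ with $Q$ orthogonal and $\boldsymbol\lambda\ge\boldsymbol\sigma(X)$. The diagonal of this identity reads $\boldsymbol\gamma(B,C)=M\boldsymbol\lambda$, where $M=(Q_{ij}^2)$ is doubly stochastic. Finally, $M\boldsymbol\lambda\ge M\boldsymbol\sigma(X)$. $\square$

### 3.2. Proof of Theorem 1

Write $\boldsymbol\sigma=\boldsymbol\sigma(X)$. If $X=U\Sigma V^T$ is a compact singular value decomposition, then the factors $U\sqrt\Sigma$ and $V\sqrt\Sigma$, padded with zero columns, give $\boldsymbol\gamma=\boldsymbol\sigma$. It remains to prove $r_h(\boldsymbol\gamma)\ge r_h(\boldsymbol\sigma)$ for an arbitrary factorization. Take $M$ from Lemma 1 and fix any $\mathbf z\in\mathcal K$.

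**Step 1: raise the small entries.** Let $\tau=\max_j\min(z_j,c_j)$. Since $\min(z_j,c_j)$ is at most $c_i$ for $j\le i$ and at most $z_i$ for $j\ge i$,

$$
\min(z_i,c_i)\le\tau\le\max(z_i,c_i)\qquad\text{for all } i. \tag{5}
$$

Define $\mathbf u\in\mathcal K$ by $u_i=\max(z_i,\tau)$. If $u_i\ne z_i$, then $z_i<u_i\le c_i$ by (5). For $0\le t\le c_i$, the function $e_i(t)-(t-\sigma_i)^2=2\sigma_it-\sigma_i^2$ is non-decreasing. Therefore

$$
e(\mathbf u)-\|\mathbf u-\boldsymbol\sigma\|^2\ge e(\mathbf z)-\|\mathbf z-\boldsymbol\sigma\|^2. \tag{6}
$$

**Step 2: bound each $e_i$ by a line.** The numbers $w_i=\min(a_i,2\tau)$ are non-negative and non-decreasing, and

$$
e_i(t)\ge e_i(u_i)+w_i(t-u_i)\qquad\text{for all } t\ge\tau. \tag{7}
$$

If $u_i=\tau$, this holds because the slope of $e_i$ to the right of $\tau$ is $2t$ or $a_i$, and so is at least $w_i$. If $u_i>\tau$, then $a_i/2\le c_i\le\tau$ by (5). In that case $e_i$ is affine on $[\tau,\infty)$ with slope $a_i=w_i$, and (7) is an equality.

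**Step 3: move the center.** Set

$$
\mathbf v=\boldsymbol\gamma+M(\mathbf u-\boldsymbol\sigma). \tag{8}
$$

Then $\|\mathbf v-\boldsymbol\gamma\|\le\|\mathbf u-\boldsymbol\sigma\|$. By Lemma 1 we also have $\mathbf v\ge M\mathbf u$, so all entries of $\mathbf v$ are at least $\tau$. Choose a permutation matrix $\Pi$ with $\Pi\mathbf v\in\mathcal K$. By (3) and (7),

$$
e(\mathbf v)-e(\mathbf u)\ \ge\ \langle\mathbf w,\Pi\mathbf v-\mathbf u\rangle\ \ge\ \langle\mathbf w,\Pi M\mathbf u-\mathbf u\rangle\ \ge\ 0 .
$$

The last step is the rearrangement inequality, since $\Pi M\mathbf u$ is a convex combination of permutations of $\mathbf u$. Now (2) and (6) give

$$
r_h(\boldsymbol\gamma)\ \ge\ e(\mathbf v)-\|\mathbf v-\boldsymbol\gamma\|^2\ \ge\ e(\mathbf u)-\|\mathbf u-\boldsymbol\sigma\|^2\ \ge\ e(\mathbf z)-\|\mathbf z-\boldsymbol\sigma\|^2 .
$$

The supremum of the right hand side over $\mathbf z\in\mathcal K$ is $r_h(\boldsymbol\sigma)$. $\square$

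### 3.3. Remarks on the Hypotheses

*Number of columns.* The integer $n$ may be smaller or larger than the dimensions of $X$. Giving $\boldsymbol\sigma$ and $\boldsymbol\gamma$ the same length is no restriction, because trailing zeros do not affect $r_h$. Indeed, if $\mathbf x\in\mathcal K$ has $x_n=0$, the last coordinate contributes $e_n(z_n)-z_n^2\le0$ to (2), with equality at $z_n=0$.

*Monotonicity.* The proof uses the ordering of the weights only through $(a_i)$ and $(c_i)$. Thus (4) holds for all non-negative weights such that $(a_i)$ and $(a_i/2+\sqrt{b_i})$ are non-decreasing.

Some condition on $(b_i)$ is necessary. For $\mathbf a=(0,0)$ and $\mathbf b=(1,0)$ we have $e(\mathbf z)=\min(1,\|\mathbf z\|^2)$, so $r_h(\mathbf x)=1-\max(1-\|\mathbf x\|,0)^2$. The $1\times1$ matrix $X=1$, with $B=C=\frac1{\sqrt2}\begin{bmatrix}1&1\end{bmatrix}$, then has $r_h(\boldsymbol\gamma)<1=r_h(\boldsymbol\sigma)$.

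## 4. Conclusions

The bilinear parameterization theorem of [9] follows by raising the center of a paraboloid to the level $\tau$ and then moving it by (8). Since this works for every center in $\mathcal K$, the maximizers in (2) never have to be found or described. This removes the subgradient lemma, the directional derivatives and the perturbation from the original proof, while Lemma 1 removes the need to parameterize factorizations or to invoke the theorem of Bhatia and Jain.
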